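# The Fitted Spectrum Governs Generalization and Distillation of Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted random forest (RF) comes with a kernel matrix, and a fitted gradient boosting machine (GBM) with a smoother matrix. Vu and Watson (2026) proposed that the spectra of these matrices explain how well an ensemble generalizes and how far it can be compressed. We prove both links, for every split rule and feature distribution. Let $\tau_m$ be the sum of the singular values after the first $m$. We suppress factors in depth and logarithms, and for GBMs in the total step size and largest leaf value.

First, excess risk is at most of the order of the excess training error plus $\min_m\{\tau_m/m+m/N\}$. This is the bound for a kernel fixed in advance, although the trees may depend on the labels in any way. Decay $i^{-\beta}$ gives the optimal rate $N^{-\beta/(\beta+1)}$.

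Second, an ensemble can be pruned to about $m$ leaves with squared error $\tau_m/m$, which is optimal in the worst case among all representations of that size. A student that sees only the predictions and $m$ leading spectral directions can be trained in polynomial time to error $\tau_m$. If juntas are hard to learn, this power of $\tau_m$ is optimal, and predictions alone do not suffice.

## 1 Introduction

Random forests [7] and gradient boosting machines [12] are standard tools for tabular data. Both predict by applying a matrix to the training labels, which suggests reading their behavior off its spectrum, as one does for kernel regression. The obstacle is that the matrix is built from those same labels.

Vu and Watson [25] recently developed this spectral view. They prove a minimax rate for RFs from the eigenvalues of a *fixed reference* kernel, assuming that greedy splits make steady progress. They also introduce SCATE, which compresses an ensemble by training a small network on the leading spectral directions of the *fitted* matrix. Three questions remain.

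1. Does the fitted spectrum control the statistical rate? They conjecture a rate theorem for GBMs whose smoother has quickly decaying singular values.
2. Does fast decay imply that a small student exists? Low rank does not settle this, since one eigenfunction can be as costly to store as the forest.
3. Why are spectral directions better training targets than predictions, as their experiments indicate?

We answer these questions in terms of the spectral tail $\tau_m$. The table suppresses the same factors as the abstract.

| Task | Squared error | Under decay $i^{-\beta}$ | Theorems |
|---|---|---|---|
| Generalize, once fitted to the noise level | $\min_m\{\tau_m/m+m/N\}$ | $N^{-\beta/(\beta+1)}$ | 4.1, 4.2 |
| Compress to $m$ leaves | $\tau_m/m$ | $m^{-\beta}$ | 5.1 |
| Learn from $m$ spectral directions | $\tau_m$ | $m^{1-\beta}$ | 5.2, 5.3 |

The upper bounds apply to Breiman's forest and to least squares boosting as they are ordinarily run. They need no honesty, impurity decrease condition or feature density.

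Sect. 2 reviews earlier work and Sect. 3 fixes notation. Sect. 4 treats convergence and Sect. 5 compression. Sects. 6 and 7 discuss the results and conclude.

## 2 Related Work

**Ensemble theory.** Rates for greedy forests usually rest on a local gain condition [9, 25]. Uniform bounds are known for single trees [26], and for a constrained least squares version of XGBoost in fixed dimension [15]. Mahler [19] gives a trace bound for a fixed forest feature map. For a fixed kernel, local Rademacher complexities give fast rates from the empirical eigenvalues [3]. These spectral bounds do not cover a kernel selected with the labels. Effective parameter counts computed from the fitted smoother [8, 10] treat the selected matrix as given.

Our argument descends from Schapire et al. [21], who analyze a large ensemble through a random subensemble. Koltchinskii and Panchenko [16] refine this idea using the sparsity, clustering and covering numbers of the base learners. Suzuki et al. [22] transfer spectral compression bounds to uncompressed neural networks. The step we add is a pruning scheme that is unbiased, with bounded variance, at points *outside* the sample. It allows the training spectrum alone to control the test error of the original ensemble.

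**Ensemble compression.** Maurey's sampling argument [20] gives squared error of order $1/m$ from $m$ terms, and leverage sampling improves this under eigenvalue decay [2]. For forests, the in-sample rate in Thm. 5.1 is of this known type. Our sampler repeats Maurey's step on its own error, in the spirit of iterative frame expansions [18] and iterated rounding [4].

The closest result to Thm. 5.2 is due to Boix-Adserà [6]. He recovers a single tree from features that represent all its nodes exactly, with bounded coefficients. For general distributions his running time is exponential in depth. We allow any number of trees, none of whose nodes need be represented exactly, and our time is polynomial in depth. His student is a tree, whereas ours is a network. Its construction borrows from cascade-correlation [11] and the basis learner of Livni et al. [17]. Our hardness result uses the junta conjecture of Blum et al. [5]. See Vardi [24] for recent evidence that trees are hard to learn from labels alone.

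## 3 Background

We observe $N\ge2$ i.i.d. pairs $(x_i,y_i)$. Let $\mu$ be the law of the features and $f^*(x)=\mathbb E[Y\mid x]$. We write $\|\cdot\|_{L^2}$ for the norm under $\mu$, and $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the empirical inner product and norm. A bar, as in $\bar f$, denotes clipping to $[0,1]$. Constants in $\lesssim$ are universal, except under a decay assumption, where they may depend on it.

An ensemble is $f=w\sum_{b=1}^B h_b$, where $h_b$ is constant on the leaves of a tree $T_b$. Let $P_b$ be the orthogonal projection on $\mathbb R^N$ that averages within those leaves, and put
$$K=w\sum_{b=1}^B P_b .$$

**Random forests.** Here $w=1/B$, and the leaf values are arbitrary numbers in $[0,1]$. This covers bootstrapping and subsampling. The spectral operator is the kernel matrix, $W=K$.

**Gradient boosting.** Here $w=\eta\in(0,1]$. The fit starts at zero, and $h_b$ holds the leaf means of the current residual. The spectral operator is the smoother
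$$W=S=I-(I-\eta P_B)\cdots(I-\eta P_1).$$

In both cases let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $W$, and let $G_m$ project onto its $m$ leading left singular vectors. Define
$$\tau_m=\sum_{i>m}\sigma_i,\qquad t=\max\{1,wB\},\qquad R=\max\{1,\max_b\|h_b\|_\infty\}.$$
All three can be read from the fitted model, and $t=R=1$ for forests. The *population* kernel of a forest is defined in the same way, with $\mu$ in place of the sample.

## 4 Minimax Convergence

We make two assumptions.

- **(A1)** *Bounds.* Outcomes lie in $[0,1]$. The distribution $\mu$ on $\mathbb R^d$ is arbitrary.
- **(A2)** *Trees.* Splits are axis-aligned, depth is at most $D$, and every leaf contains a training point.

Put $\Lambda=D\log^2(N)\log(Nd)$. The excess training error is
$$\mathcal E(f)=\max\{0,\ \|y-f\|_N^2-\|y-f^*\|_N^2\}.$$
It vanishes once the model has been fitted to the noise level. Upper bounds are proved in Appx. A and lower bounds in Appx. B.

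**Theorem 4.1 (Rates from the fitted spectrum).** *Assume (A1) and let $u\ge1$. With probability at least $1-e^{-u}$, every RF and every GBM satisfying (A2) obeys*
$$\|\bar f-f^*\|_{L^2}^2\ \lesssim\ \mathcal E(f)+\min_{m\ge1}\Big\{\frac{\tau_m}{m}+\frac{(tR)^2\Lambda\, m}{N}\Big\}+\frac uN .$$
*The same bound holds for $\|\bar f-f^*\|_N^2$. If $f=Wy$ on the sample, as it is for every GBM, then $\mathcal E(f)$ may be replaced by the smoothing bias $\|(I-W)f^*\|_N^2$.*

The event is common to all ensembles, so splits, stopping time and learning rate may all be chosen from the data. Apart from the factor $(tR)^2\Lambda$, the minimum is equivalent to the bound $\min_m\{m/N+\sqrt{\tau_m/N}\}$ for a fixed kernel [3].

Suppose that $\sigma_i\lesssim i^{-\beta}$ with $\beta>1$. Then $\tau_m\lesssim m^{1-\beta}$, and
$$\|\bar f-f^*\|_{L^2}^2\lesssim\mathcal E(f)+\Big(\frac{(tR)^2\Lambda}{N}\Big)^{\beta/(\beta+1)}+\frac uN .$$
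Decay is needed only beyond the minimizing index, so the spectrum may begin with a plateau.

This proves the GBM conjecture of [25] in the following form. *If its singular values decay as $i^{-\beta}$ and $t,R,D$ are at most polylogarithmic, a GBM fitted to the noise level converges at rate $N^{-\beta/(\beta+1)}$, up to logarithms.* The exponent is that of the source class in [25] with $\alpha=1/2$, and it cannot be improved.

**Theorem 4.2 (Optimality).** *For every $\beta>1$ and $N$ there is a finite family of distributions satisfying (A1) with the following properties.*

1. *Each regression function is a forest of stumps with population eigenvalues at most $(2/i)^\beta$.*
2. *Every estimator has worst-case risk $\gtrsim N^{-\beta/(\beta+1)}$.*
3. *The least squares forest from the family has $\mathcal E(f)=0$, $\operatorname{tr}K\le2$, and $\mathbb E\,\tau_m\lesssim m^{1-\beta}$ for all $m$.*

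In particular, the spectral term in Thm. 4.1 cannot be replaced by $\operatorname{tr}(W)/N$, even with logarithmic corrections. The trace can understate overfitting by a power of $N$.

## 5 Spectral Compression

### 5.1 Pruning

We first let the student inspect the trees.

**Theorem 5.1 (Rate and distortion).**

1. *Assume (A1)–(A2). For every $m\le N$, a randomized polynomial-time algorithm returns a weighted sum $g$ of $O(t^2m\log N)$ leaves of the ensemble such that $\mathbb Eg(x)=f(x)$ for all $x\in\mathbb R^d$, and*
$$\mathbb E\|g-f\|_N^2\le(8\tau_m+1/N)/m.$$
2. *For every $\beta>1$ and $n\ge8$, there are a distribution and a family of forests with population eigenvalues at most $(2/i)^\beta$ such that any encoding in fewer than $n/8$ bits has worst-case squared error $\gtrsim n^{-\beta}$.*

Up to logarithms, no student architecture therefore beats pruning in the worst case. Each forest in part 2 lies in the span of its two leading eigenfunctions. Its rank-two truncation is exact, and it is still expensive to store. The cost of the leading directions is governed by the trailing eigenvalues.

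### 5.2 Learning from spectral directions

Now hide the trees. As in SCATE, the student receives the points $x_i$, the predictions $f(x_i)$, and the span $E\subset\mathbb R^N$ of the $m$ leading spectral directions.

Learning from predictions alone is obstructed by *gating* [25, Appx. B]: a useful split may lie below a split with no gain. Spectral targets remove the obstruction. The range of $P_b$ contains the indicator of every internal node of $T_b$, so a small tail forces $E$ to approximate the intermediate steps of the ensemble. The following algorithm uses this without identifying any node.

**Algorithm 1 (Spectral cascade).**

1. Start with the unit $U_0\equiv1$.
2. Let $\mathcal V$ be the span of the current units, and let $Q$ project onto its orthogonal complement in $\mathbb R^N$. For an axis-aligned halfspace $H$ and nonzero $z\in\mathcal V$, $g\in E$, define
$$\operatorname{score}(H,z,g)=\frac{\langle Q(1_Hz),g\rangle_N^2}{\big(\|Q(1_Hz)\|_N^2+\|z\|_N^2/N\big)\big(\|Qg\|_N^2+\|g\|_N^2/N\big)} .$$
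If the largest score exceeds $1/(6D)$, add the corresponding unit $1_Hz$ and repeat this step.
3. Among quadratic forms $h=\sum_{j,k}M_{jk}U_jU_k$, minimize $\sum_iL\big(h(x_i)-f(x_i)\big)$. Here $L$ is the Huber loss, equal to $r^2$ for $|r|\le1$ and $2|r|-1$ otherwise. Return $\bar h$.

There are at most $2d(N+1)$ distinct halfspaces on the sample. For each one, maximizing the score is an eigenvalue problem. Step 3 is a convex quadratic program.

**Theorem 5.2 (Efficient spectral distillation).** *Assume (A1)–(A2). Algorithm 1 runs in time polynomial in $N,d,m,D$, builds at most $6Dm\log(N+1)$ nonconstant units, and satisfies*
$$\|\bar h-\bar f\|_N^2\ \lesssim\ \epsilon_m:=t^3R^2D\,(\tau_m+1/N).$$
*For any fixed $f_0:\mathbb R^d\to[0,1]$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$\|\bar h-f_0\|_{L^2}^2\lesssim\|\bar f-f_0\|_N^2+\epsilon_m+\big((m\Lambda)^2+u\big)/N .$$
*If instead $f$ is a fixed forest of depth at most $D$, and $E$ is spanned by its $m$ leading population eigenfunctions evaluated on a fresh sample, then*
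$$\mathbb E\|\bar h-f\|_{L^2}^2\lesssim D\tau_m+(m\Lambda)^2/N,$$
*where $\tau_m$ is the population tail.*

For forests, the numbers of trees and leaves enter only through $\tau_m$. Taking $f_0=f^*$ and applying Thm. 4.1 bounds the risk of a student trained on its teacher's own data.

The converse uses one more assumption.

- **(A3)** *Hard juntas.* There is a family of balanced functions $\{\pm1\}^n\to\{0,1\}$, each depending on $k=O(\log n)$ coordinates, that no polynomial-time algorithm can predict from uniform random examples with advantage $1/\mathrm{poly}(n)$.

Blum et al. [5] give an explicit candidate.

**Theorem 5.3 (The tail is necessary).** *Assume (A3), and put $m=2^{k+1}+2$. Let $r\ge3$ and $1/p\ge4$ be polynomially bounded integers. There is a family of distributions on $O(rkn)$ binary features, with forests of depth $k+1$, whose population kernels satisfy*
$$\tau_m\le mp,\qquad \sigma_{m+1}\le 2p/r,\qquad \operatorname{rank}\le rm .$$
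*No polynomial-time learner given examples labeled by $f$ and the $m$ leading eigenfunctions attains expected squared error $p/16$ on this family.*

This has three consequences for efficient students.

- Taking $p$ polynomially small, no error bound $\mathrm{poly}(m,D,d)\,\tau_m^{1+a}$ holds with $a>0$.
- Taking $r$ polynomially large, no bound $\mathrm{poly}(m,D)\,\sigma_{m+1}^a$ holds. A small truncation error is not enough.
- Predictions alone do not suffice on this family. Given $rm$ eigenfunctions, Thm. 5.2 reaches any inverse-polynomial error.

## 6 Discussion

Compression and generalization are linked here by a single construction. The random pruning of Thm. 5.1 is the device that proves Thm. 4.1. Boosting fits the same framework because the symmetric part of its smoother dominates a multiple of the kernel of its trees (Lemma A.1).

The results have limits. We bound risk in terms of the spectrum and fit that an algorithm achieves. We do not prove that greedy splitting achieves fast decay or small bias on a given function class, so the gain condition of [25] addresses a complementary question. The GBM bounds weaken when $\eta B$ grows polynomially in $N$. Thm. 4.1 is uninformative for fully grown forests, whose trace is of order $N$.

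Thm. 5.2 needs a tail below about $1/D$. Its student is grown greedily, whereas SCATE trains a multilayer perceptron by gradient descent. A guarantee for that procedure remains open.

## 7 Conclusion

The spectral tail of a fitted tree ensemble bounds its overfitting, its size after pruning, and the error of a student trained on its leading directions. These bounds hold however the splits were chosen. The first two have optimal exponents, and so does the third if juntas are hard to learn.

## A Proofs

In this appendix, unmarked norms and inner products are empirical, and $|\cdot|$ is the Euclidean norm of a coefficient vector.

Index the leaves of all trees by $\ell$. Leaf $A_\ell$ has empirical mass $\pi_\ell>0$, and
$$K=w\sum_\ell\pi_\ell^{-1}\,1_{A_\ell}\otimes1_{A_\ell},\qquad \operatorname{tr}K=w\cdot\#\{\text{leaves}\}.$$
The *energy* of a representation $F=w\sum_\ell c_\ell1_{A_\ell}$ is $w\sum_\ell\pi_\ell c_\ell^2$.

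### A.1 Random pruning

**Lemma A.1 (The smoother controls the kernel).** *For both kinds of ensemble:*

1. $\operatorname{tr}((I-G_m)K)\le8t^2\tau_m$.
2. $\operatorname{tr}K\le4t(2m+\tau_m)$.
3. *$I-W$ is a contraction, and $Wv$ has a representation of energy at most $\|v\|^2$. The ensemble $f$ has energy at most $1$.*

*Proof.* For forests, $0\preceq K\preceq I$, the energy of $Kv$ is $\langle v,Kv\rangle$, and leaf values lie in $[0,1]$. All claims follow.

For a GBM, put $v_0=v$ and $v_b=(I-\eta P_b)v_{b-1}$. Then $Sv=\eta\sum_bP_bv_{b-1}$, which has energy $Z=\eta\sum_b\|P_bv_{b-1}\|^2$. Since
$$\|v_{b-1}\|^2-\|v_b\|^2=(2\eta-\eta^2)\|P_bv_{b-1}\|^2,$$
we have
$$Z\le\|v\|^2-\|v-Sv\|^2\le\min\{\|v\|^2,\ 2\langle v,Sv\rangle\}.$$
This gives part 3, with $v=y$ for $f$.

By Cauchy–Schwarz, $\|v-v_{b-1}\|\le\sqrt{tZ}$. Minkowski's inequality then yields
$$\langle v,Kv\rangle^{1/2}=\Big(\eta\sum_b\|P_bv\|^2\Big)^{1/2}\le(1+t)\sqrt Z.$$
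Hence $\langle v,Kv\rangle\le8t^2\langle v,Sv\rangle$. If $v$ is the $i$th unit left singular vector, then $\langle v,Sv\rangle\le\|S^\top v\|=\sigma_i$. Summing over $i>m$ gives part 1.

Finally, let $Q_b=(I-\eta P_b)\cdots(I-\eta P_1)$ and $\vartheta_b=\operatorname{tr}(I-Q_bQ_b^\top)$. Each $Q_b$ is a contraction, $\vartheta_b$ is nondecreasing, and
$$\vartheta_b-\vartheta_{b-1}\ge\eta\operatorname{tr}(P_bQ_{b-1}Q_{b-1}^\top)\ge\eta(\operatorname{tr}P_b-\vartheta_B).$$
Summing gives $\operatorname{tr}K\le(1+t)\vartheta_B\le4t\operatorname{tr}S$. Since $\sigma_1\le2$, we have $\operatorname{tr}S\le2m+\tau_m$. ∎

**Lemma A.2 (Unbiased sparsification).** *Let $a$ be a vector, $\Pi$ an orthogonal projection of rank at most $m$, $k\ge2m$, and $J\ge1$. There is a random vector $\hat a$ with at most $kJ$ nonzero entries such that*
$$\mathbb E\hat a=a,\qquad\operatorname{Cov}(\hat a)\preceq\frac{2|a|^2}{k}\big(I-\Pi+2^{-J}I\big).$$

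*Proof.* Given $v\ne0$, draw $\ell$ with probability $v_\ell^2/|v|^2$ and output $|v|^2/v_\ell$ times the $\ell$th basis vector. The average $\hat v$ of $k$ independent draws is $k$-sparse and unbiased, with covariance at most $|v|^2I/k$. For $v=0$ put $\hat v=0$.

Starting from $v_1=a$, define
$$\xi_j=v_j-\hat v_j,\qquad v_{j+1}=\Pi\xi_j,\qquad\hat a=\sum_{j\le J}\hat v_j .$$
Then $\mathbb E|v_{j+1}|^2\le(m/k)\mathbb E|v_j|^2$, so $\operatorname{Cov}(\xi_j)\preceq2^{1-j}|a|^2I/k$. Also
$$a-\hat a=\sum_{j<J}(I-\Pi)\xi_j+\xi_J.$$
The $\xi_j$ are martingale differences, so the mean is zero and the covariances add. ∎

From now on $J=\lceil2\log_2N\rceil$.

**Lemma A.3 (Random pruning).** *Let $F=w\sum_\ell c_\ell1_{A_\ell}$, $\theta\ge0$ and $k\ge2t^2m$. Put $\Omega=w\sum_\ell(\pi_\ell+\theta)c_\ell^2$. There is a random combination $g$ of at most $kJ$ leaves with $\mathbb Eg=F$ everywhere and*
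$$\mathbb E\|g-F\|^2\le\Omega\,(8\tau_m+1/N)/m.$$
*If $\theta>0$, then $\operatorname{Var}g(x)\le4\Omega t/(k\theta)$ for every $x\in\mathbb R^d$.*

*Proof.* Define
$$\phi_\ell=\sqrt{w/(\pi_\ell+\theta)}\,1_{A_\ell},\qquad a_\ell=c_\ell\sqrt{w(\pi_\ell+\theta)}.$$
Then $F=a^\top\phi$ and $|a|^2=\Omega$. The Gram matrix $\Gamma=(\langle\phi_\ell,\phi_{\ell'}\rangle)$ has the same nonzero eigenvalues as $\sum_\ell\phi_\ell\otimes\phi_\ell\preceq K$.

Let $\Pi$ project onto the $m$ leading eigenvectors of $\Gamma$. By Lemma A.1 and the variational characterization of eigenvalues, $\operatorname{tr}((I-\Pi)\Gamma)\le8t^2\tau_m$. Also $\operatorname{tr}\Gamma\le tN$. Take $g=\hat a^\top\phi$ from Lemma A.2. Then
$$\mathbb E\|g-F\|^2=\operatorname{tr}(\Gamma\operatorname{Cov}\hat a)\le\frac{2\Omega}{k}\big(8t^2\tau_m+t/N\big).$$
Every $x$ lies in one leaf of each tree, so $|\phi(x)|^2\le t/\theta$. The variance bound follows from $\operatorname{Cov}\hat a\preceq4\Omega I/k$. ∎

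*Proof of Thm. 5.1, part 1.* Take $F=f$, $\theta=0$ and $k=\lceil2t^2m\rceil$. Then $\Omega\le1$ by Lemma A.1. ∎

The covariance bound makes the retained weights polynomial in $NB$ with high probability, so each needs only $O(\log(NB))$ bits. For forests the proof also applies under $\mu$, with $N$ any integer exceeding the trace.

### A.2 The upper bound on risk

We use the following consequence of Haussler's relative deviation and covering bounds [13]. If a class has pseudo-dimension at most $V\ge1$, and $f_0$ is fixed with values in $[0,1]$, then with probability at least $1-e^{-u}$ every $g$ in the class satisfies
$$\int\min\{1,(g-f_0)^2\}\,d\mu\le2\|g-f_0\|^2+C\,\frac{V\log N+u}{N}.\tag{1}$$
The class need not be bounded, because the integrand is a Lipschitz function of $g$ clipped to $[-1,2]$.

Let $\mathcal G_s$ consist of linear combinations of $s$ indicators, each of an intersection of at most $D$ axis-aligned halfspaces. Write $\varepsilon=y-f^*$ and
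$$\Delta_s=C\,\frac{sD\log(Nd)\log N+u}{N},$$
with $C$ a large universal constant.

**Lemma A.4 (Uniform bounds for sparse ensembles).** *With probability at least $1-e^{-u}$, for all $s\le N/D$:*

1. *$\langle\varepsilon,v\rangle^2\le\Delta_s\|v\|^2$ for all $v\in\mathcal G_s+\mathbb Rf^*$.*
2. *$\int\min\{1,(g-f^*)^2\}\,d\mu\le2\|g-f^*\|^2+\Delta_s$ for all $g\in\mathcal G_s$.*

*Proof.* Condition on the features. The set in part 1 is a union of at most $(2d(N+1))^{sD}$ subspaces of dimension at most $s+1$. The noise is independent, centered and bounded. Its projection on one such subspace has squared norm $O((s+u')/N)$ with probability at least $1-e^{-u'}$ [14]. Take a union bound.

On $q$ points with prescribed thresholds, $\mathcal G_s$ realizes at most $(2d(q+1))^{sD}(q+1)^s$ sign patterns. Its pseudo-dimension is therefore $O(sD\log(2sDd))$, and (1) gives part 2. A union bound over $s$ is absorbed into $C$. ∎

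*Proof of Thm. 4.1.* Work on the event of Lemma A.4. Fix an ensemble and an integer $m$, and set
$$k=\lceil96t^2R^2m\rceil,\qquad\theta=\frac1{12tR^2m},\qquad e=\frac{2(8\tau_m+1/N)}{m},\qquad\Delta=\Delta_{kJ}.$$
We may assume $\tau_m\le m$ and $kJD\le N$. Otherwise the asserted bound at this $m$ is at least a constant, while the clipped error is at most one. Note that
$$e+\Delta\lesssim\frac{\tau_m}{m}+\frac{(tR)^2\Lambda m+u}{N}.$$

Lemma A.1 gives $\operatorname{tr}K\le12tm$. For $F=f$ we therefore have $\Omega\le1+\theta R^2\operatorname{tr}K\le2$. Lemma A.3 supplies a random $g\in\mathcal G_{kJ}$ with
$$\mathbb Eg(x)=f(x),\qquad\operatorname{Var}g(x)\le1\quad\text{for all }x,\qquad\mathbb E\|g-f\|^2\le e .$$
Expectations in this proof are over $g$ only. Put $\rho=\|f-f^*\|^2$, so that $\mathbb E\|g-f^*\|^2\le\rho+e$. The theorem follows from three claims.

**Claim 1.** $\rho\le2\mathcal E(f)+e+4\Delta$.

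By unbiasedness and Lemma A.4,
$$\langle\varepsilon,f-f^*\rangle=\mathbb E\langle\varepsilon,g-f^*\rangle\le\sqrt{\Delta(\rho+e)}.$$
Expanding the training error gives
$$\rho\le\mathcal E(f)+2\langle\varepsilon,f-f^*\rangle\le\mathcal E(f)+\tfrac12(\rho+e)+2\Delta.$$

**Claim 2.** If $f=Wy$ on the sample, then $\rho\le2\|(I-W)f^*\|^2+2e+8\Delta$.

Since $I-W$ is a contraction, $\|W\varepsilon\|^2\le2\langle\varepsilon,W\varepsilon\rangle$. The vector $W\varepsilon$ has a representation of energy at most one. Prune it by Lemma A.3 with $\theta=0$ and argue as in Claim 1. This gives
$$\|W\varepsilon\|^2\le2\sqrt{\Delta(\|W\varepsilon\|^2+e)},$$
so $\|W\varepsilon\|^2\le e+4\Delta$. Now use $f-f^*=W\varepsilon-(I-W)f^*$.

**Claim 3.** $\|\bar f-f^*\|_{L^2}^2\le36(\rho+e)+18\Delta$.

Let $Z$ be any random variable with mean $z$ and variance at most one, and put $q=\mathbb E\min\{1,Z^2\}$. If $|z|\le3$, then $\mathbb EZ^2\le10$. Splitting at $|Z|=1$ and applying Cauchy–Schwarz gives $|z|\le\sqrt q+\sqrt{10q}$. If $|z|>3$, Chebyshev's inequality gives $q\ge3/4$. In both cases
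$$\min\{1,z^2\}\le18q.$$
Apply this to $Z=g(x)-f^*(x)$ and integrate over $x$. By Lemma A.4,
$$\|\bar f-f^*\|_{L^2}^2\le18\,\mathbb E\int\min\{1,(g-f^*)^2\}\,d\mu\le36(\rho+e)+18\Delta.\qquad∎$$

### A.3 The spectral cascade

Write $\gamma=1/N$, and let $G$ project onto $E$.

**Lemma A.5 (Size).** *Algorithm 1 adds at most $6Dm\log(N+1)$ units.*

*Proof.* We may take $m=\dim E$. Let $\Psi:\mathbb R^m\to E$ be an isometry and put $\Sigma=\Psi^*Q\Psi+\gamma I$. Adding a unit $a$ replaces $Q$ by $Q-v\otimes v$, where $v=Qa/\|Qa\|$. By the matrix determinant lemma, $\det\Sigma$ is multiplied by
$$1-(\Psi^*v)^\top\Sigma^{-1}\Psi^*v=1-\max_{0\ne g\in E}\frac{\langle v,g\rangle^2}{\|Qg\|^2+\gamma\|g\|^2}\le1-\frac1{6D}.$$
At all times $\gamma^m\le\det\Sigma\le(1+\gamma)^m$. ∎

The next lemma shows that errors add along the depth of a tree and are not amplified.

**Lemma A.6 (No gating).** *At termination, every tree $T$ of depth at most $D$ satisfies*
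$$\sum_{\text{leaves }A}\|Q1_A\|^2\le12\sum_{\text{non-root nodes }A}\|(I-G)1_A\|^2+6D\gamma.$$

*Proof.* Let $A=H\cap A'$ be a child of the node $A'$. Define
$$z=(I-Q)1_{A'},\qquad q=Q(1_Hz),\qquad r=Q1_A,\qquad g=G1_A,\qquad\delta=1_A-g.$$
Then $r-q=Q(1_HQ1_{A'})$, so
$$\|r\|^2\le\|1_HQ1_{A'}\|^2+2\langle r,q\rangle-\|q\|^2.\tag{2}$$

Put $\kappa=(6D)^{-1/2}$ and $\tilde q=(\|q\|^2+\gamma\|z\|^2)^{1/2}$. At termination all scores are at most $\kappa^2$. Also $\|Qg\|\le\|r\|+\|\delta\|$. Therefore
$$\langle r,q\rangle=\langle g,q\rangle+\langle\delta,q\rangle\le\tilde q\,b,\qquad b:=\kappa\|r\|+(1+\kappa)\|\delta\|+\kappa\sqrt\gamma\,\|1_A\|.$$
Since $2\tilde qb-\tilde q^2\le b^2$, the last two terms of (2) total at most $b^2+\gamma\|z\|^2$. Using $3\kappa^2=1/(2D)$ and $3(1+\kappa)^2\le6$, we obtain
$$\Big(1-\frac1{2D}\Big)\|Q1_A\|^2\le\|1_HQ1_{A'}\|^2+6\|\delta\|^2+\gamma\big(\|1_A\|^2+\|1_{A'}\|^2\big).$$

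The two children of $A'$ use complementary halfspaces. Their first terms on the right thus add up to exactly $\|Q1_{A'}\|^2$. Let $X_j$ be the sum of $\|Q1_A\|^2$ over the leaves of $T$ truncated at depth $j$. Then $X_0=0$ and
$$\Big(1-\frac1{2D}\Big)X_j\le X_{j-1}+6\sum_{\operatorname{depth}(A)=j}\|(I-G)1_A\|^2+3\gamma.$$
Iterate, using $(1-1/(2D))^D\ge1/2$. ∎

*Proof of Thm. 5.2.* **Node errors.** The normalized indicators of the nonempty nodes at one depth are orthonormal and lie in the range of $P_b$. Since $\|1_A\|\le1$,
$$\sum_{\text{non-root nodes }A\text{ of }T_b}\|(I-G)1_A\|^2\le D\operatorname{tr}((I-G)P_b).\tag{3}$$
Put $z_\ell=(I-Q)1_{A_\ell}$, $e_\ell=z_\ell-1_{A_\ell}$ and $\chi=w\sum_\ell e_\ell^2$. By (3) and Lemmas A.1 and A.6, the sample mean of $\chi$ is at most $96Dt^2\tau_m+6Dt/N$.

**Readout.** The function $h^\circ=w\sum_\ell c_\ell z_\ell^2$ is a quadratic form in the units. We have $z_\ell^2-1_{A_\ell}=2\cdot1_{A_\ell}e_\ell+e_\ell^2$ and $w\sum_\ell1_{A_\ell}\le t$. By Cauchy–Schwarz, at each sample point,
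$$|h^\circ-f|\le2R\sqrt{t\chi}+R\chi.$$
The Huber loss satisfies $\min\{1,r^2\}\le L(r)$ and $L(a+b)\le a^2+2|b|$. Hence $L(h^\circ-f)\le6R^2t\chi$. The minimizer $h$ has mean loss no larger than $h^\circ$, and $(\bar h-\bar f)^2\le L(h-f)$. This proves the first bound.

**Generalization.** Let $\nu$ be the bound of Lemma A.5, rounded up and capped at $N$. The cap is valid because the units are linearly independent on the sample. Once the halfspaces are fixed, $h(x)$ is a polynomial of degree at most $2\nu+1$ in $p=O(\nu^2)$ weights.

On $q\ge p$ points, such polynomials realize at most $2(2eq(2\nu+1)/p)^p$ sign patterns [1, Thm. 8.3]. The halfspaces realize at most $(2d(q+1))^\nu$ patterns. The pseudo-dimension is therefore $O(\nu^2\log(2\nu)+\nu\log(2d))$, and clipping does not increase it. Applying (1) to $\bar h$ gives the second bound.

**Population targets.** Let $G^\mu$ project in $L^2(\mu)$ onto the $m$ leading eigenfunctions. The restriction of $G^\mu1_A$ to the sample lies in $E$, so
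$$\mathbb E\|(I-G)1_A\|^2\le\|(I-G^\mu)1_A\|_{L^2}^2.$$
Use (3) under $\mu$, take $f_0=f$, and integrate over $u$. Lemma A.6 and the readout do not require nonempty leaves. This gives the third bound.

**Running time.** There are at most $\nu$ rounds, each with $O(dN)$ eigenvalue problems. These need not be solved exactly: accepting scores above $1/(12D)$ only doubles the size bound. An accepted unit with $\|z\|=1$ has $\|Q(1_Hz)\|^2\ge\gamma/(12D)$. The Gram determinant of the units is thus at least $(12DN)^{-\nu}$, so weights with polynomially many bits suffice. ∎

## B Theorem scope

### B.1 Noisy copies of one feature

Fix $n\ge8$ and put $\delta=n^{1-\beta}/4$. Let $\xi$ be a uniform sign. The $2n$ features $X_{j,c}$, with $j\le n$ and $c\in\{1,2\}$, are copies of $\xi$, each flipped independently with probability $\delta$. For $\omega\in\{1,2\}^n$, the stumps on $X_{j,\omega_j}$ with leaf values $1/4$ and $3/4$ form the forest
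$$f_\omega=\frac12+\frac1{4n}\sum_jX_{j,\omega_j}.$$
These values are the population leaf means of the regression function $1/2+\xi/(4-8\delta)$.

The kernel is $1\otimes1+n^{-1}\sum_jX_{j,\omega_j}\otimes X_{j,\omega_j}$. Distinct features have correlation $(1-2\delta)^2$. The two leading eigenfunctions are therefore $1$ and $\sum_jX_{j,\omega_j}$, and the other $n-1$ nonzero eigenvalues equal $4\delta(1-\delta)/n\le n^{-\beta}$. The $i$th eigenvalue is thus at most $(2/i)^\beta$.

The differences $X_{j,1}-X_{j,2}$ are orthogonal, so
$$\|f_\omega-f_{\omega'}\|_{L^2}^2=\frac{\delta(1-\delta)}{2n^2}\operatorname{Ham}(\omega,\omega')\asymp n^{-\beta-1}\operatorname{Ham}(\omega,\omega').\tag{4}$$

*Proof of Thm. 5.1, part 2.* The Varshamov–Gilbert bound [23] gives at least $2^{n/8}$ words at pairwise distance at least $n/8$. An encoding in fewer than $n/8$ bits assigns two of them the same student. By (4), that student has squared error $\gtrsim n^{-\beta}$ on one of the two. ∎

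*Proof of Thm. 4.2.* Let $Y\mid X$ be Bernoulli with mean $f_\omega(X)\in[1/4,3/4]$. By (4), neighboring experiments have Kullback–Leibler divergence $O(Nn^{-\beta-1})$. Take $n=\lceil CN^{1/(\beta+1)}\rceil$ with $C$ large. Assouad's lemma [23] gives minimax risk $\gtrsim n^{-\beta}\asymp N^{-\beta/(\beta+1)}$.

The least squares choice of $\omega$ has $\mathcal E(f)=0$, since the truth is a candidate. It consists of stumps, so its trace is at most $2$. Any split with an empty side can be dropped without changing the training fit.

For the tail, let $G$ project onto $\operatorname{span}(1,\xi)$ on the sample. The projection $P$ of a stump on a feature $X$ satisfies
$$\operatorname{tr}((I-G)P)\le\min\{1,\ \|X-\xi\|_N^2/\operatorname{Var}_N(X)\}.$$
We have $\mathbb E\|X-\xi\|_N^2=4\delta$ and $\Pr(\operatorname{Var}_N(X)<1/2)\le2/N$. Summing over all $2n$ stumps and dividing by $n$ gives $\mathbb E\tau_2\le16\delta+4/N\lesssim n^{1-\beta}$. Finally, $\tau_1\le1$, and $\tau_m=0$ for $m>n$. ∎

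### B.2 Hiding a junta in the tail

We prove Thm. 5.3. Let $g(\xi)=g_0(\xi_{j_1},\dots,\xi_{j_k})$ be a balanced junta.

**Distribution.** Draw a fair label $y\in\{0,1\}$. Independently choose a mode, which is *coded* with probability $p$ and *plain* otherwise. In plain mode draw $a\in\{\pm1\}^k$ uniformly. In coded mode draw $\xi^1,\dots,\xi^r$ independently and uniformly from $g^{-1}(y)$, and let $\zeta^b$ denote the $k$ relevant bits of $\xi^b$. For $b\le r$, $i\le k$, $j\le n$, $s=\pm1$ and $c\in\{0,1\}$, the features are
$$X_{b,i,j,s}=\begin{cases}a_i&\text{plain},\\ s\,\xi^b_j&\text{coded},\end{cases}\qquad X'_c=\begin{cases}y&\text{plain},\\ c&\text{coded}.\end{cases}$$

**Forest.** There is one tree for each $b\le r$ and $s\in\{\pm1\}^k$. It reads $v_i=X_{b,i,j_i,s_i}$ for $i=1,\dots,k$, and then reads $X'_{g_0(sv)}$, where $sv$ is the coordinatewise product. The last value equals $y$ in both modes. With leaf means as values, every tree predicts $y$, so $f=y$.

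The leaf $(v,c)$ contains the plain cell $\{a=v,\ y=c\}$, of mass $(1-p)2^{-k-1}$. If $g_0(sv)=c$, it also contains the coded cell $\{\zeta^b=sv\}$, of mass $p2^{-k}$. The coded share of such a leaf is
$$\kappa=\frac{2p}{1+p}\le\frac25.$$

**Spectrum.** Average over $s$. Since $g_0$ is balanced, a plain point shares its leaf with a coded cell in half the trees. A coded point is paired with a uniformly random plain cell of its class. This gives the following eigenspaces.

| Functions | Eigenvalue | Dimension |
|---|---|---|
| $1\{y=c\}$ | $1$ | $2$ |
| $1\{\text{plain},\,y=c\}\,\varphi(a)$, with $\sum\varphi=0$ | $1-\kappa/2$ | $2^{k+1}-2$ |
| $1\{y=c\}\,(1\{\text{coded}\}-p)$ | $\kappa/2$ | $2$ |
| $1\{\text{coded}\}\,\varphi(\zeta^b)$, with $\varphi$ summing to zero on each level set of $g_0$ | $\kappa/r$ | $r(2^k-2)$ |

In the second and fourth rows, the values induced in the other mode cancel on averaging over $s$. In the fourth row, trees from other blocks contribute zero, since blocks are independent given $y$. The third row follows from
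$$K1\{\text{coded},\,y=c\}=\frac\kappa2\big(1\{\text{coded},\,y=c\}+1\{y=c\}\big)$$
and $\kappa/2-p=-p\kappa/2$.

The listed eigenvalues sum to $2^{k+1}$. This is the number of leaves per tree, and hence the trace, so there are no other nonzero eigenvalues. The first three rows give the $m$ leading eigenfunctions. The fourth gives $\sigma_{m+1}=\kappa/r$, $\tau_m=(2^k-2)\kappa\le mp$, and the rank bound.

**Reduction.** Fix an orthonormal basis for the first three rows. Its members are explicit functions of the mode, $a$ and $y$, and do not involve $g$. The learner's examples can therefore be simulated from uniform examples of $g$, by rejection sampling on the label.

Suppose the learner returns $h$, clipped to $[0,1]$, with expected squared error at most $p/16$. In coded mode we then have $\mathbb E|h-y|\le1/4$, so
$$\mathbb E[h\mid\text{coded},\,y=1]-\mathbb E[h\mid\text{coded},\,y=0]\ge\tfrac12.$$
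Given a fresh point $\xi$, place it in a uniformly random block. Fill earlier blocks with positive examples and later blocks with negative examples. Form the coded features, which does not require a label, and predict $1$ with probability $h$.

The differences between consecutive block positions telescope. This predictor therefore equals $g(\xi)$ with probability at least $1/2+1/(4r)$, contradicting (A3). ∎
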